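\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hbar}{\overline{H}_{\alpha,\epsilon}}
\newcommand{\Alg}{$(\alpha,\epsilon)$-\texttt{KL-LUCB}}

\title{A Short Analysis of KL-LUCB\\ in Infinitely-Armed Bandit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Aziz, Anderton, Kaufmann and Aslam on the correctness and
sample complexity of \Alg, an algorithm that finds a near-optimal arm in an unknown
reservoir. We
(1)~observe that in every round the sampled arm with the highest upper confidence bound
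also has a long confidence interval;
(2)~deduce the theorem, with a smaller constant, by a counting argument that uses no
earlier result on bandits; and
(3)~show that the published statement needs a bound on the reward variance, which its
proof assumes implicitly, and give the form that holds without one.
\end{abstract}

\section{Introduction}

In a \emph{stochastic multi-armed bandit} model, an agent samples sequentially from
unknown distributions, called arms. In \emph{fixed-confidence} pure exploration, it must
name a good arm with error probability at most $\delta$, after as few samples as it can.
When the arms come from an infinite \emph{reservoir}, the best one may be too rare to
find. A natural target is then an arm whose mean is at most $\epsilon$ below the
reservoir's quantile of order $1-\alpha$.

\citet{AAKA18} reach this target by drawing about $\frac1\alpha\log\frac2\delta$ arms and
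running on them the \texttt{KL-LUCB} algorithm of \citet{KK13}. Their main theorem
(Theorem~6 of their paper) says that this procedure is correct, and that with high
probability it uses $O(\Hbar\log^2\frac1\delta)$ samples. The complexity term $\Hbar$ is
built from Chernoff informations between quantiles of the reservoir. The proof takes three
appendices and imports three results from \citet{KK13}. The same paper has an independent
lower bound, which we do not revisit.

We give a short, self-contained proof for the same algorithm. Analyses of \texttt{LUCB}
usually place a threshold between the two best means and argue, case by case, that the
confidence interval of some sampled arm crosses it. We instead charge each round to the
arm with the highest upper confidence bound, which is always sampled. Its interval
contains both its own mean and the best mean. A comparison of two sample counts shows that
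this same interval is longer than $\epsilon$. Each of these facts limits how often the arm
can have been sampled, and the two limits are exactly the two terms that appear in $\Hbar$.

Section~\ref{sec:prelim} sets up the problem and reviews earlier work.
Section~\ref{sec:upper} states and proves the theorem, and Section~\ref{sec:compare}
compares the two proofs. Two routine probability estimates and a counterexample are in the
appendix.

\section{Pure Exploration with Fixed Confidence}\label{sec:prelim}

We keep the framework of \citet{AAKA18}, and most of their notation.

\subsection{Setup, Assumptions, and Notation}

Arms $w$ are drawn from a probability measure $M$, and arm $w$ has mean $\mu(w)$. Rewards
come from a regular one-parameter exponential family, such as the Bernoulli, Poisson,
exponential or fixed-variance Gaussian distributions. Let $\Theta$ be the closure of its
interval of means. It contains every empirical mean, and a finite endpoint stands for a
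deterministic arm. Let $v(\theta)$ be the variance of the distribution with mean $\theta$.

\paragraph{KL divergence.}
The divergence between the distributions with means $z$ and $x$ is given by the standard
formula
\[
  d(z,x)=\int_z^x\frac{y-z}{v(y)}\,\mathrm{d}y ,
\]
which also defines it, possibly as $+\infty$, at the endpoints of $\Theta$. Two properties
can be read off.
\begin{itemize}
\item[(D1)] $d(z,x)$ does not decrease when either argument moves away from the other.
\item[(D2)] If $v\le V$ between $z$ and $x$, then $d(z,x)\ge (z-x)^2/(2V)$.
\end{itemize}
We also use Chernoff's inequality: the average $\hat p_s$ of $s$ independent rewards with
mean $\theta$ satisfies
\begin{equation}\label{eq:chernoff}
  \P\bigl(s\,d(\hat p_s,\theta)>u\bigr)\le 2e^{-u}\qquad\text{for all }u>0 .
\end{equation}

\paragraph{Chernoff information.}
For $x\le y$, let
\begin{equation}\label{eq:dstar}
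  d^*(x,y)=\inf_{z\in\Theta}\max\bigl(d(z,x),\,d(z,y)\bigr).
\end{equation}
By (D1) the infimum may be restricted to $z\in[x,y]$, where one term increases and the
other decreases. So this agrees with the usual definition, the common value of the two
terms at the point where they cross. Also by (D1), $d^*(x,y)$ does not decrease when
$[x,y]$ is enlarged.

\subsection{Objective}

Let $G$ be the distribution function of $\mu(w)$ for $w\sim M$, and let
$G^{-1}(p)=\inf\{\theta:G(\theta)\ge p\}$. We assume only that this \emph{reservoir
distribution} has bounded support; it may have atoms. Fix $\alpha\in(0,1)$, $\epsilon>0$
and $\delta\in(0,1/2]$. With $m=\lceil1/\alpha\rceil$, define
\[
  b_0=\mu^*=G^{-1}(1),\qquad b_i=G^{-1}\bigl(G(b_{i-1})-\alpha\bigr)\quad(1\le i\le m-1).
\]
Then $b_1=G^{-1}(1-\alpha)$, the $b_i$ are nonincreasing, and $G(b_i)\ge1-i\alpha$ by
induction. An algorithm is \emph{$(\alpha,\epsilon,\delta)$-correct} if, for every
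$(M,\mu)$, with probability at least $1-\delta$ it stops and returns an arm of mean at
least $b_1-\epsilon$.

\subsection{Related Work}

The reservoir model goes back to \citet{Berry97}. The objective above was introduced
independently by \citet{CK17} and \citet{AAKA18}, and studied further by \citet{RLS19}.
For Bernoulli arms, \citet{GS23} achieve expected sample complexity
$O(\frac1{\alpha\epsilon^2}\log\frac1\alpha\log\frac1\delta)$. This is a worst-case bound
for a different algorithm, and it does not imply the theorem considered here.

The \texttt{LUCB} algorithm and its analysis through a separating threshold are due to
\citet{KTAS12}. \citet{KK13} extended both to KL confidence intervals and brought in the
Chernoff information.

Our proof borrows from several other analyses. The counting step is the one used for
\texttt{UCB} by \citet{ACF02}. For symmetric intervals, \citet{GGL12} compare the
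endpoints of two candidate arms to bound the stopping index by the width of a sampled
arm's interval. Lemma~\ref{lem:key} below is a comparison of the same kind. \citet{KK17}
bound sample counts by showing that one interval contains several true values. They analyze
Hoeffding intervals only, and describe the KL case as much more intricate.

The closest argument is that of \citet{TNM17}, for a variant of \texttt{KL-LUCB} with
finitely many arms and $\epsilon=0$. They already use the form \eqref{eq:dstar} of the
Chernoff information, and they reason from upper confidence bounds in the rounds where the
best arm is not sampled. For the other rounds they use separating thresholds. Our
contribution is that when $\epsilon>0$, one charging rule handles all rounds and yields
both terms of the bound.

\section{Algorithm and Upper Bound}\label{sec:upper}

\subsection{The algorithm}

\Alg{} draws $n=\lceil\frac1\alpha\log\frac2\delta\rceil\ge2$ arms independently from $M$
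and samples each once. We index them by $a=1,\dots,n$ and write $\mu_a$ for their means.
After $t$ samples in total, let $N_a(t)$ and $\hat p_a(t)$ be the sample count and
empirical mean of index $a$. Its confidence interval is
\[
  \mathcal I_a(t)=[L_a(t),U_a(t)]
  =\bigl\{\theta\in\Theta: N_a(t)\,d(\hat p_a(t),\theta)\le\beta(t)\bigr\},
  \qquad \beta(t)=\log\frac{k_1nt^\gamma}{\delta},
\]
where $\gamma>1$ and $k_1\ge2\sum_{s\ge1}s^{-\gamma}$. At each \emph{round}
$t=n,n+2,n+4,\dots$ the algorithm selects
\[
  \hat a(t)\in\operatorname*{argmax}_a\hat p_a(t),\qquad
  \hat b(t)\in\operatorname*{argmax}_{a\ne\hat a(t)}U_a(t).
\]
If $t>n$ and $U_{\hat b(t)}(t)-L_{\hat a(t)}(t)\le\epsilon$, it stops and returns arm
$\hat a(t)$. Otherwise it samples both arms. Let $\tau$ be the total number of
samples.\footnote{We follow the pseudocode of \citet{AAKA18}, and the condition on $k_1$
used in their Appendix~B. Their running text has misprints in the sign of $\epsilon$ in the
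stopping rule and in the condition on $k_1$.} We drop the argument $t$ when the round is
fixed.

\subsection{$(\alpha,\epsilon,\delta)$-Correctness}\label{sec:correct}

Write $\bar\mu=\max_a\mu_a$, and consider two events:
\begin{itemize}
\item $A$: the best queried mean satisfies $b_1\le\bar\mu\le\mu^*$.
\item $B$: $\mu_a\in\mathcal I_a(t)$ for every arm $a$ and every round $t$.
\end{itemize}
Appendix~\ref{app:AB} proves the following.

\begin{lemma}\label{lem:AB}
$\P(A^c)\le\delta/2$ and $\P(B^c)\le\delta/2$.
\end{lemma}

Suppose that $A\cap B$ holds and the algorithm stops. At that round, every $a\ne\hat a$
satisfies
\[
  \mu_a\le U_a\le U_{\hat b}\le L_{\hat a}+\epsilon\le\mu_{\hat a}+\epsilon .
\]
Hence $\mu_{\hat a}\ge\bar\mu-\epsilon\ge b_1-\epsilon$. For correctness, it remains to
check that the algorithm stops on $A\cap B$, which we do in Section~\ref{sec:proof}.

\subsection{Sample Complexity of \Alg}

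Let $V>0$ be an upper bound for $v$ on
$[b_1-\epsilon,\mu^*+\epsilon]\cap\Theta$.\footnote{A finite $V$ always exists. The
function $v$ is continuous inside $\Theta$. If $c$ is a finite endpoint, all rewards lie on
one side of $c$, and $v(\theta)\le\E_\theta(X-c)^2$, which decreases as $\theta\to c$
because the family is stochastically ordered.} The algorithm does not use $V$. Define
\[
  \kappa=\frac{\epsilon^2}{8V},\qquad
  H=\frac1\kappa+\sum_{i=2}^m\frac1{\max\bigl(\kappa,\,d^*(b_{i-1},b_1)\bigr)} .
\]
The complexity term $\Hbar$ of \citet{AAKA18} is the same expression with $\epsilon^2/2$
in place of $\kappa$. For Bernoulli arms we may take $V=1/4$, and then $H=\Hbar$.
Asymptotic notation refers to $\delta\to0$ with everything else fixed.

\begin{theorem}\label{thm:main}
\Alg{} is $(\alpha,\epsilon,\delta)$-correct. Let $K=6\alpha nH$ and
$T_0=n+2+K\log(k_1n/\delta)$. With probability at least $1-3\delta/2$,
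\[
  \tau\;\le\;T_0+2\gamma K\log(T_0+\gamma K)
  \;=\;6H\log^2\frac1\delta+O\Bigl(\log\frac1\delta\,\log\log\frac1\delta\Bigr).
\]
\end{theorem}

The published bound follows by comparing constants.

\begin{corollary}[Theorem~6 of \citealp{AAKA18}]\label{cor:orig}
Suppose that $V\le1$. Let $0<\delta\le\alpha\le1/3$, and let $C_0\ge1$ satisfy
$C_0\ge\gamma\log C_0+1+\gamma/e$. Then \Alg{} is $(\alpha,\epsilon,\delta)$-correct and,
with probability at least $1-7\delta$,
\[
  \tau\le12\,C_0\,\Hbar\log^2\frac1\delta+o\Bigl(\log^2\frac1\delta\Bigr).
\]
\end{corollary}

\begin{proof}
Since $\kappa\ge\epsilon^2/8$, we have $H\le4\Hbar$. Also $C_0>2$, because
$x-\log x\le2-\log2<1+1/e$ on $[1,2]$. Hence $6H\le12C_0\Hbar$.
\end{proof}

\begin{remark}\label{rem:variance}
The published statement omits two conditions. The first, $C_0\ge1$, only discards spurious
solutions near $0$. The second is a bound on the variance, without which the statement is
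false: it fails for Gaussian arms with variance $\sigma^2>192\,C_0$
(Appendix~\ref{app:gauss}). The original proof bounds the radius of $\mathcal I_a$ by
$\sqrt{\beta/(2N_a)}$. This rests on Pinsker's inequality $d(x,y)\ge2(x-y)^2$, which holds
exactly when $v\le1/4$. So Corollary~\ref{cor:orig} covers every family to which that proof
applies, and Theorem~\ref{thm:main} gives the corrected bound for all families.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The key step is a deterministic fact about the two selected arms.

\begin{lemma}\label{lem:key}
At every round, some $a\in\{\hat a,\hat b\}$ satisfies $U_a=\max_jU_j$ and
$L_a\le L_{\hat a}$.
\end{lemma}

\begin{proof}
If $U_{\hat a}\ge U_{\hat b}$, take $a=\hat a$. Otherwise take $a=\hat b$, so that
$\hat p_a\le\hat p_{\hat a}\le U_{\hat a}<U_a$. By (D1), and since
$U_a\notin\mathcal I_{\hat a}$,
\[
  N_a\,d(\hat p_{\hat a},U_a)\le N_a\,d(\hat p_a,U_a)\le\beta
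  <N_{\hat a}\,d(\hat p_{\hat a},U_a).
\]
Thus $N_a<N_{\hat a}$. If $\hat p_a\le L_{\hat a}$ we are done, as $L_a\le\hat p_a$. If
not, (D1) gives
$N_a\,d(\hat p_a,L_{\hat a})\le N_{\hat a}\,d(\hat p_{\hat a},L_{\hat a})\le\beta$, so
$L_{\hat a}\in\mathcal I_a$.
\end{proof}

Define the cost of a mean $\theta$, and the total cost of the queried arms, by
\[
  h(\theta)=\begin{cases}
    1/\kappa&\text{if }\theta\ge b_1,\\
    1/\max\bigl(\kappa,d^*(\theta,b_1)\bigr)&\text{if }\theta<b_1,
  \end{cases}
  \qquad\qquad S=\sum_{a=1}^nh(\mu_a).
\]
Then $h$ is nondecreasing and $H=\sum_{i=0}^{m-1}h(b_i)$. Since $S$ is a sum of bounded
i.i.d.\ terms, one application of Markov's inequality controls it (Appendix~\ref{app:S}).

\begin{lemma}\label{lem:S}
$\P(S>3\alpha nH)\le\delta/2$.
\end{lemma}

\paragraph{Charging a round.}
Assume $A\cap B$. Charge each round $t$ with $n<t<\tau$ to the arm $a$ given by
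Lemma~\ref{lem:key}. We claim that
\begin{equation}\label{eq:charge}
  N_a(t)\le h(\mu_a)\,\beta(t).
\end{equation}
Since $B$ holds and the algorithm does not stop, the lemma gives
\[
  L_a\le\mu_a\le\bar\mu\le\max_jU_j=U_a
  \qquad\text{and}\qquad
  U_a-L_a\ge U_{\hat b}-L_{\hat a}>\epsilon .
\]
Any segment $[x,y]\subseteq\mathcal I_a$ satisfies $N_a\,d^*(x,y)\le\beta$, by taking
$z=\hat p_a$ in \eqref{eq:dstar}. We apply this to two segments.
\begin{itemize}
\item $\mathcal I_a$ contains a segment $[x,x+\epsilon]$ that contains $\bar\mu$. By $A$,
we have $v\le V$ on this segment. Each of its points is at distance at least $\epsilon/2$
from one end, so $d^*(x,x+\epsilon)\ge\kappa$ by (D2). Hence $N_a\,\kappa\le\beta$.
\item If $\mu_a<b_1$, then $[\mu_a,b_1]\subseteq[\mu_a,\bar\mu]\subseteq\mathcal I_a$ by
$A$. Hence $N_a\,d^*(\mu_a,b_1)\le\beta$.
\end{itemize}
This proves \eqref{eq:charge}.

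\paragraph{Counting the rounds.}
Let $t\le\tau$ be a round. A charged arm is sampled, so the earlier rounds charged to $a$
have distinct positive integer values of $N_a$. By \eqref{eq:charge}, and since $\beta$ is
increasing, there are at most $h(\mu_a)\beta(t)$ of them. Each round takes two samples and
only the first is uncharged, so
\begin{equation}\label{eq:count}
  t\le n+2+2S\,\beta(t).
\end{equation}
As $\beta$ grows logarithmically, \eqref{eq:count} fails for large $t$. Thus $\tau<\infty$
on $A\cap B$, which together with Section~\ref{sec:correct} proves correctness.

By Lemmas~\ref{lem:AB} and~\ref{lem:S}, with probability at least $1-3\delta/2$ we have
both $A\cap B$ and $2S\le K$. Then \eqref{eq:count} at $t=\tau$ gives
\[
  \tau\le T_0+\gamma K\log\tau\le(T_0+\gamma K)\sqrt\tau .
\]
So $\log\tau\le2\log(T_0+\gamma K)$, and substituting this into the first inequality gives
the stated bound. Its expansion follows from $\alpha n=\log\frac1\delta+O(1)$. \qed

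\subsection{Comparison and Discussion}\label{sec:compare}

The correctness argument of Section~\ref{sec:correct} is the standard one, also used by
\citet{AAKA18}. Their sample complexity proof has four further components, each of which is
removed or replaced here.
\begin{enumerate}
\item They choose a threshold $c$ between the two best means, and import from \citet{KK13}
a proposition saying that some sampled arm has few samples and an interval containing $c$.
Lemma~\ref{lem:key} replaces this. It needs no threshold and does not mention the true
means.
\item They import a second deviation inequality, Lemma~1 of \citet{KK13}, to obtain the
Chernoff information. This adds a bad event for each arm, which must be controlled
conditionally on the means at an implicitly defined horizon. Here, as in \citet{TNM17},
valid confidence intervals are enough.
\item They bound the number of queried arms in each of $m$ slices of the reservoir, using
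an auxiliary inequality for the binary relative entropy and a union bound.
Lemma~\ref{lem:S} bounds a single sum instead. This removes the condition
$\delta\le\alpha\le1/3$, and the need for slices of measure exactly $\alpha$.
\item They solve for the horizon using Appendix~E of \citet{KK13}, which is the source of
$C_0$. We use $\log\tau\le\sqrt\tau$.
\end{enumerate}
For Bernoulli arms, the leading constant falls from $12C_0>24$ to $6$, and the failure
probability from $7\delta$ to $3\delta/2$.

A threshold is still useful for exact best arm identification. When $\epsilon=0$, the
samples of the best arm must be limited through its gap to the second best, which
\eqref{eq:charge} ignores. That gap does not appear in $\Hbar$, so nothing is lost here.

\section{Conclusion}

The sample complexity of \Alg{} can be read from one confidence interval per round, the one
that reaches highest. With high probability it contains the arm's own mean and the best
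queried mean, and it is longer than $\epsilon$ until the algorithm stops. This gives the
theorem of \citet{AAKA18} with an explicit remainder, for reservoirs with or without atoms,
and with the dependence on the variance that general exponential families require.

\appendix

\section{Proof of Lemma~\ref{lem:AB}}\label{app:AB}

Almost surely $\bar\mu\le\mu^*$. Since $G(\theta)<1-\alpha$ for all $\theta<b_1$, we have
$\P(\mu_a<b_1)\le1-\alpha$. Hence $\P(A^c)\le(1-\alpha)^n\le e^{-\alpha n}\le\delta/2$.

Condition on the queried arms, and let $\hat p_{a,s}$ be the average of the first $s$ terms
in the i.i.d.\ reward sequence of arm $a$. Since $n\ge2$ and each round samples two
different indices, $t\ge2N_a(t)$ at every round. So if $B$ fails, then
$s\,d(\hat p_{a,s},\mu_a)>\beta(2s)$ for some $a$ and $s$. By \eqref{eq:chernoff},
\[
  \P(B^c)\le n\sum_{s\ge1}\frac{2\delta}{k_1n(2s)^\gamma}
  \le\frac{\delta}{2^\gamma}\le\frac\delta2 .
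\]

\section{Proof of Lemma~\ref{lem:S}}\label{app:S}

If $i\alpha\le u<1$, then $G(b_i)\ge1-u$, so $G^{-1}(1-u)\le b_i$. As $h$ is nondecreasing,
\[
  \E\,h(\mu_a)=\int_0^1h\bigl(G^{-1}(1-u)\bigr)\,\mathrm{d}u
  \le\alpha\sum_{i=0}^{m-1}h(b_i)=\alpha H .
\]
Now $0\le h/H\le1$, and $e^x\le1+2x$ on $[0,1]$. By independence and Markov's inequality,
\[
  \P(S>3\alpha nH)\le e^{-3\alpha n}\,\E\,e^{S/H}\le e^{-3\alpha n}(1+2\alpha)^n
  \le e^{-\alpha n}\le\frac\delta2 .
\]

\section{The Counterexample of Remark~\ref{rem:variance}}\label{app:gauss}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Take Gaussian arms with
variance $\sigma^2$, the uniform reservoir on $[0,\epsilon]$, and $\alpha=1/3$, so that
$\Hbar\le6/\epsilon^2$. Put
\[
  \ell=\log\frac1\delta,\qquad r_s=\sigma\sqrt{\frac{\ell}{2s}},\qquad
  T=\frac{(n-1)\sigma^2\ell}{8\epsilon^2}\sim\frac{3\sigma^2\ell^2}{8\epsilon^2}.
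\]
Let $D$ be the event that $|\hat p_{a,s}-\mu_a|\le r_s$ for all $a\le n$ and $s\le T$. By
\eqref{eq:chernoff}, $\P(D^c)\le2nT\delta^{1/4}$, which tends to $0$ with $\delta$.

Suppose that $D$ holds and $\tau<T$. Since $\beta\ge\ell$, an interval built from $s$
samples has radius $\sigma\sqrt{2\beta/s}\ge2r_s$. At the stopping round, every
$a\ne\hat a$ therefore satisfies
\[
  r_{N_a}\le\mu_a+r_{N_a}\le U_a\le L_{\hat a}+\epsilon\le\mu_{\hat a}+\epsilon\le2\epsilon,
\]
so $N_a\ge\sigma^2\ell/(8\epsilon^2)$. Summing over these $n-1$ arms gives $\tau\ge T$, a
contradiction.

Thus $\P(\tau\ge T)\to1$. The published bound is at most
$(72\,C_0+o(1))\,\ell^2/\epsilon^2$, which is smaller than $T$ for small $\delta$ whenever
$\sigma^2>192\,C_0$. With $V=\sigma^2$ we have $H=24\sigma^2/\epsilon^2$, so
Theorem~\ref{thm:main} is tight on this example up to an absolute constant.

\end{document}
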